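# Tight Limits on Window Length and Convergence Time for User Association in Deterministic State Dependent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the optimal utility can be approached when the state of a network evolves deterministically with the users' associations. The completely uncoupled algorithm of Ramakrishnan, Ramaiyan and Naveen replays a window of at most $K$ associations, and its stable classes become optimal as $K\to\infty$. Consider irreducible networks with $N$ users and state diameter at most $D<K$. We show that the worst-case loss per user of these classes is, up to absolute constants, $\min\{(D/K)^{1/3},ND/K\}$ for nondecreasing 1-Lipschitz utilities. It is $\min\{(D/K)^{1/2},ND/K\}$ when the derivatives are also 1-Lipschitz. We also find the worst-case order at which the utility of the running average can converge, with a lower bound that holds for every algorithm. For each fixed network with smooth, strongly concave utilities, the window loss is either $O(K^{-2})$ or $\Theta(K^{-1})$. In the second case the best convergence rate is $t^{-2/3}$. Finally, for concave utilities and interdependent networks, a completely uncoupled algorithm attains the worst-case convergence order asymptotically, provided the users know their indices, the action sets, the smoothness exponent and a bound on the number of states.

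## I. Introduction

Access points (APs) in a wireless network react to the users who join them, for instance by changing channels or transmit powers. The rate of a user then depends on a state that earlier associations have produced. A fair allocation usually shares time among several operating points. In a state dependent network, moving between these points itself takes time.

Ramakrishnan, Ramaiyan and Naveen [1] gave a completely uncoupled algorithm for the case of a deterministic state that the users cannot observe. Each user replays a window of at most $K$ of its own past associations. The stochastically stable classes approach the optimal sum utility as $K\to\infty$, but no rate is given. We answer two questions about this result.

1. *Window length:* How large must $K$ be? Users store and search over sequences of this length.
2. *Convergence time:* How fast can any algorithm, of whatever design, make the utility of the running average approach the optimum?

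Let $D$ bound the number of slots needed to go from one state to another. The table gives the worst-case loss per user up to absolute constants, for $K,t>D$. Theorems 1 and 2 also cover every intermediate degree of smoothness.

| Utilities | Window $K$ | Guarantee valid at all times $t$ |
|---|---|---|
| Lipschitz | $\min\{(D/K)^{1/3},\ ND/K\}$ | $\min\{(D/t)^{1/3},\ N^{1/4}(D/t)^{1/2}\}$ |
| Lipschitz derivative | $\min\{(D/K)^{1/2},\ ND/K\}$ | $\min\{(D/t)^{1/2},\ N^{1/3}(D/t)^{2/3}\}$ |

With many users and Lipschitz utilities, a loss of $\eta$ therefore requires a window of order $D/\eta^3$. Without a state, order $1/\eta^2$ suffices. The upper bounds do not depend on the number of states or APs. The lower bounds need only two APs and a common increasing concave utility.

Slow convergence is not confined to large networks. Theorem 3 identifies exactly which networks are slow under strongly concave utilities. They include one with two users, two states and the logarithmic utility used in [1]. Theorem 4 shows that, under the assumptions stated in the abstract, users who see only their own rates can attain the last column for large $t$.

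***Related Work:*** The algorithm of [1] builds on Marden, Young and Pao [2]. Its stateless version is studied in [3], where the bound on the mixing time is exponential in $K$. For centralized scheduling with i.i.d. channels of unknown distribution and smooth concave utilities, Neely showed that the optimal convergence rate is $\log t/t$ [4], [5]. That limit comes from estimation, whereas ours hold when the network is completely known.

The closest work is by Cheung [6], who maximizes a concave function of the average outcome in a communicating Markov decision process. He obtains a loss of $\tilde O(t^{-1/2})$ for smooth objectives, while learning a stochastic model more general than ours. He also considers loops attached to a hub, with an $\ell_1$ objective, and shows that switching either too often or too rarely is costly [6, Sec. 3]. This gives a lower bound of order $t^{-1/2}$, so that exponent in our Lipschitz row is his, and our example develops his construction. To our knowledge, the tight window law, the tight dependence on $N$, the exponent $2/3$, the dichotomy and the uncoupled attainment are new.

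Without a state, the window problem is the approximate Carathéodory problem. Maurey's argument gives the upper bound there [7], and sign matrices give lower bounds [8]. Our greedy selection follows Blackwell [9], and our sign matrix is a Kashin-type embedding [10]. To use cycles much longer than the window, we apply Alon's necklace splitting theorem [11]. Signalling through payoffs is a known device [2], [12], and our identification step follows Moore [13].

***Paper Outline:*** Section II gives the model. Sections III and IV treat the window and the running average in the worst case. Section V treats a fixed network, and Section VI gives the completely uncoupled algorithm. The lemmas are proved in the Appendix.

## II. System Model

We use the deterministic model of [1, Sec. III]. There are $N\ge2$ users. In slot $t$, user $i$ selects an AP $a_i(t)$ from a finite set $\mathcal A_i$. Let $\mathcal A=\prod_i\mathcal A_i$. The state lies in a finite set $\mathcal S$, and
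$$r(t)=f(s(t),a(t))\in[0,1]^N,\qquad s(t+1)=g(s(t),a(t)).$$

We view a *configuration* $(s,a)$ as an edge from $s$ to $g(s,a)$. A *cycle* is a closed walk, and it is *simple* if it repeats no state. A *schedule* is an infinite walk. The configurations of any finite walk can be partitioned into simple cycles and a path of fewer than $|\mathcal S|$ slots.

**Assumption 1 (Irreducibility).** Every state can be reached from every other in at most $D$ slots, where $D\ge1$ is an integer.

**Assumption 2 (Interdependence).** For each state $s$, each $a\in\mathcal A$ and each nonempty proper set $I$ of users, the users in $I$ can change their associations so as to change $f_j(s,a)$ for some $j\notin I$.

Assumption 1 holds throughout. Among our upper bounds, only Theorem 4 needs Assumption 2. The examples in Theorems 1 and 2 satisfy both.

***Average Rate and Utilities:*** Let $\bar r(t)=t^{-1}\sum_{u\le t}r(u)$. The rate region $\mathcal R$ is the convex hull of the mean rate vectors of simple cycles. It contains the mean of every cycle, and it is the set of possible limit points of $\bar r(t)$.

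Fix $\alpha\in[1,2]$. Let $\mathcal U_\alpha$ be the set of nondecreasing $U:[0,1]\to[0,1)$ such that
$$|U(r)-U(r')|\le|r-r'|\quad\text{and, if }\alpha>1,\quad |U'(r)-U'(r')|\le|r-r'|^{\alpha-1}.\tag{1}$$
User $i$ has a utility $U_i\in\mathcal U_\alpha$, which need not be concave. Put
$$\Phi(y)=\frac1N\sum_iU_i(y_i),\qquad \Phi^*=\max_{y\in\mathcal R}\Phi(y).$$
Then $N\Phi^*$ is the optimal value in [1]. The *loss* of a rate vector $y$ is $\Phi^*-\Phi(y)$, which is at most 1. The loss of a finite walk is the loss of its mean rate vector.

***Performance Measures:*** A *$K$-orbit* is a periodic schedule in which, for each user $i$, the sequence $(a_i(t),r_i(t))$ has a period $K_i\le K$. Every cycle of length at most $K$ gives a $K$-orbit. Since the $K_i$ may differ, the joint period of an orbit can be much longer than $K$.

For Algorithm 1 of [1] with $K_{\max}=K$, the recurrent classes in which all users are content are $K$-orbits, and the stochastically stable ones are those of largest utility [1, Sec. III-C]. We therefore study
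$$G(K)=\text{least loss of a $K$-orbit},\qquad \Delta(t)=\Phi^*-\Phi(\bar r(t)).$$
Our bounds are expressed through
$$W(\theta)=\min\{1,\ \theta^{\frac{\alpha}{\alpha+2}},\ N\theta\},\qquad V(\theta)=\min\{1,\ \theta^{\frac{\alpha}{\alpha+2}},\ (\sqrt N\theta)^{\frac{\alpha}{\alpha+1}}\}.$$
In each, the last term is the minimum exactly when $\theta\le N^{-1-\alpha/2}$.

Outside Section V, $c$ and $C$ denote positive absolute constants that may change from line to line. On $\mathbb R^N$ we use $\langle u,v\rangle=N^{-1}\sum_iu_iv_i$ and its norm $\|\cdot\|$. The symbols $|\cdot|_1$ and $|\cdot|_2$ denote the usual unnormalized norms.

## III. Finite Window: Worst-case loss

### A. Splicing Configuration Cycles

Let $x$ maximize $\Phi$ on $\mathcal R$. Set $\lambda_i=U_i'(x_i)$ if $\alpha>1$, and $\lambda=0$ if $\alpha=1$. Optimality and (1) give
$$\langle\lambda,y-x\rangle\le0\qquad(y\in\mathcal R),\tag{2}$$
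$$\Phi^*-\Phi(y)\le-\langle\lambda,y-x\rangle+\|y-x\|^\alpha\qquad(y\in[0,1]^N).\tag{3}$$

By Carathéodory's theorem, $x$ is a mixture of the means of at most $N+1$ simple cycles $\Gamma_j$, with weights $p_j>0$. A *run* is a walk that follows one $\Gamma_j$, from any starting point, for any number of slots.

The *deviation* of a list $w$ of configurations is $d(w)=\sum_{(s,a)\in w}(f(s,a)-x)$. One slot contributes at most 1 to $\|d(w)\|$ and to $|\langle\lambda,d(w)\rangle|$. A *prefix* of a sequence of runs is an initial part of their concatenated list of configurations.

**Lemma 1.** Suppose a walk of length $t$ consists of at most $k$ runs and at most $kD$ other slots. If the total deviation of the runs has norm at most $E$, then the loss of the walk is at most $4kD/t+2(E/t)^\alpha$.

*Proof:* See Appendix A. ∎

The next lemma supplies few runs with a small total deviation. Its bounds do not depend on the lengths of the $\Gamma_j$.

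**Lemma 2.**

1. For all positive integers $m,L$, there is a sequence of $m$ runs of length $L$ in which every prefix has $\|d\|\le2L\sqrt m$.
2. For every integer $H\ge4N$, there is a sequence of at most $3N$ runs with total length in $[H-3N,H]$ and total deviation of norm at most $4N$, in which every prefix has $\|d\|\le5H/\sqrt N+4N$.

*Proof:* See Appendix B. ∎

### B. A Network with Slow Reconfiguration

The network has $M$ modes, which can be thought of as channel plans. A change of plan causes $D$ slots of poor service. Let
$$N'=\lfloor N/2\rfloor,\qquad M_0=\max\{2,\lfloor N/128\rfloor\},\qquad 2\le M\le M_0 .$$

**Lemma 3.** There are $h_1,\dots,h_{N'}\in\{-1,1\}^M$ such that $\frac1{N'}\sum_i|h_i\cdot e|\ge\frac14|e|_2$ for every $e\in\mathbb R^M$ whose entries sum to zero.

*Proof:* See Appendix C. ∎

Each user has the APs $\{0,1\}$. The states are the modes $1,\dots,M$ and the transit states $w_1,\dots,w_{D-1}$. The configurations $(j,\mathbf 0)$, with $j$ a mode, are called *productive*. All others are called *idle*.

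A productive configuration leaves the state unchanged. An idle configuration at a mode leads to $w_1$, and any configuration at $w_k$ leads to $w_{k+1}$. Here $w_D$ stands for mode $j$ if user $j\le M$ is the only user choosing AP 1, and for mode 1 otherwise.

Let $\bar h_i$ be the mean entry of $h_i$. In the productive configuration of mode $j$, users $2i-1$ and $2i$ receive
$$\tfrac12+\tfrac18(h_{ij}-\bar h_i)\qquad\text{and}\qquad\tfrac12-\tfrac18(h_{ij}-\bar h_i).$$
If $N$ is odd, the last user receives $\frac12$. All these rates lie in $[\frac14,\frac34]$. In an idle configuration all users receive the same rate in $(0,\frac18]$, and different idle configurations have different rates. Every user has the concave utility
$$U(r)=\tfrac14+\tfrac r2-\tfrac18\left|r-\tfrac12\right|^\alpha,$$
which belongs to $\mathcal U_\alpha$.

The network has fewer than $N+D$ states and satisfies Assumption 1. At each state, the rate of any single user determines the whole association vector. Hence Assumption 2 holds as well.

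**Lemma 4.** This network has the following properties.

1. Every $K$-orbit repeats a cycle of length at most $K$.
2. Suppose a walk of length $t$ has $z$ idle slots and $\tau_j$ productive slots in mode $j$. Put $e_j=\tau_j-(t-z)/M$. Then its loss is at least
$$c\left[\frac zt+\Big(\frac{|e|_2}{t}\Big)^\alpha\right].\tag{4}$$

*Proof:* See Appendix D. ∎

Given $\theta\le1$, we choose $M=\min\{M_0,\max\{2,\lceil\theta^{-2/(\alpha+2)}\rceil\}\}$. Then
$$\min\{N/256,\ \theta^{-2/(\alpha+2)}\}\le M\le2\theta^{-2/(\alpha+2)},$$
and consequently
$$\min\{M^{-\alpha/2},M\theta\}\ge cW(\theta),\qquad \min\{M^{-\alpha/2},(\sqrt M\theta)^{\frac\alpha{\alpha+1}}\}\ge cV(\theta).\tag{5}$$
For all $\theta\le N^{-1-\alpha/2}$ this choice gives the same network, with $M=M_0$.

### C. Optimality Results

**Theorem 1.** Let $N\ge2$, $K>D\ge1$ and $\alpha\in[1,2]$.

1. Every network satisfying Assumption 1, with utilities in $\mathcal U_\alpha$, has $G(K)\le C\,W(D/K)$.
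2. Some network satisfying Assumptions 1 and 2, with two APs, fewer than $N+D$ states and a common concave utility in $\mathcal U_\alpha$, has $G(K)\ge c\,W(D/K)$.

*Proof:* Write $\theta=D/K$ and $W=W(\theta)$.

*Upper bound.* A cycle of length at most $D+1\le K$ exists, so we may assume $W\le1/16$.

Suppose $W=\theta^{\alpha/(\alpha+2)}$. Take $m=\lceil\theta^{-2/(\alpha+2)}\rceil$ and $L=\lfloor K/(2m)\rfloor$, so that $m\theta\le2W\le1/8$. Join the runs of Lemma 2(1) cyclically by shortest paths. The resulting cycle has length between $mL\ge K/4$ and $K$. By Lemma 1, its loss is at most
$$16m\theta+2(2/\sqrt m)^\alpha\le40W.$$

Suppose instead that $W=N\theta$, so $K\ge16ND$. Join the runs of Lemma 2(2), with $H=\lfloor K/2\rfloor$, in the same way. The length is again in $[K/4,K]$, and the loss is at most
$$48N\theta+2(16N/K)^\alpha\le80W.$$

*Lower bound.* Take the network of Section III-B. By Lemma 4(1), it suffices to consider a cycle of length $t\le K$.

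If the cycle is productive in more than $M/2$ modes, it changes mode at least $\lfloor M/2\rfloor$ times. Each change takes at least $D$ idle slots, so $z/t\ge M\theta/3$.

Otherwise at least $M/2$ of the $\tau_j$ vanish, so $|e|_2\ge(t-z)/\sqrt{2M}$. Then either $z/t\ge1/2$ or $|e|_2/t\ge1/\sqrt{8M}$.

In every case, (4) gives a loss of at least $c\min\{M\theta,M^{-\alpha/2}\}$. Now apply (5). ∎

**Remark 1.** For $\eta$ below an absolute constant, the window that guarantees a loss of at most $\eta$ has order
$$D\min\{\eta^{-1-2/\alpha},\ N/\eta\}.$$
With a single state no joining paths are needed, and Lemma 2(1) with $L=1$ gives a loss of $O(K^{-\alpha/2})$. So, when there are many users, a state of diameter one already costs an extra factor of $1/\eta$.

## IV. Running Average: Worst-case loss

A cycle need only be balanced when it ends, whereas a running average is judged at every time. The lower bound below holds along every schedule. It therefore applies to randomized and centralized algorithms that know the network and observe its state.

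**Theorem 2.** Let $N\ge2$, $D\ge1$ and $\alpha\in[1,2]$.

1. In every network satisfying Assumption 1, with utilities in $\mathcal U_\alpha$, and from every initial state, some schedule has $\Delta(t)\le C\,V(D/t)$ for all $t\ge1$.
2. For every integer $T\ge10D$, there is a network of the kind in Theorem 1(2) in which every schedule satisfies
$$\frac1{2T}\sum_{t=T+1}^{3T}\Delta(t)\ge c\,V(D/T).$$
One network serves for all such $T\ge DN^{1+\alpha/2}$.

*Proof: Upper bound.* Fix $H=2^jD$, and write $\theta=D/H$ and $v=V(\theta)$. We first find a sequence of $k$ runs, of total length in $[H/2,H]$, such that
$$kD\le\min\{H,16Hv\},\qquad \|d\|\le16Hv^{1/\alpha}\ \text{ on every prefix}.\tag{6}$$

- If $v>1/16$, take one run of length $H$.
- If $v=\theta^{\alpha/(\alpha+2)}\le1/16$, use Lemma 2(1) with $m=\lceil\theta^{-2/(\alpha+2)}\rceil$ and $L=\lfloor H/m\rfloor$. Then $mD\le2Hv$ and $2L\sqrt m\le2Hv^{1/\alpha}$.
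- Otherwise $v=(\sqrt N\theta)^{\alpha/(\alpha+1)}\le1/16$ and $v\ge N\theta$. Put $q=\lceil v/(N\theta)\rceil$, so that $qND\le2Hv\le H/8$. Repeat $q$ times the sequence given by Lemma 2(2) for the length $\lfloor H/q\rfloor$. The total length is at least $H-4Nq\ge H/2$, and $kD\le6Hv$. Since $\sqrt N\theta/v=v^{1/\alpha}$, every prefix has
$$\|d\|\le4Nq+\frac{5H}{q\sqrt N}\le8Hv+5Hv^{1/\alpha}\le13Hv^{1/\alpha}.$$

Play these sequences for $j=0,1,2,\dots$, reaching each run by a shortest path. Write $H_j,v_j$ for the parameters of epoch $j$. This epoch lasts between $H_j/2$ and $2H_j$ slots. In epoch 0 we have $V(D/t)\ge1/2$, so the claim is trivial. If $t$ lies in epoch $J\ge1$, then $H_J/4\le t\le4H_J$.

For $b\ge1$, the definition of $V$ gives
$$V(\theta)\le V(b\theta)\le b^{2/3}V(\theta).\tag{7}$$
Hence $H_jv_j$ and $H_jv_j^{1/\alpha}$ grow by a factor of at least $2^{1/3}$ per epoch. Summing (6) over $j\le J$ shows that the first $t$ slots satisfy the hypothesis of Lemma 1 with
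$$kD\le C\,t\,V(D/t),\qquad E\le C\,t\,V(D/t)^{1/\alpha}.\tag{8}$$
This proves part 1.

*Lower bound.* Take the network of Section III-B with $\theta=D/T$. Let $\gamma$ be the average to be bounded. Let $e(t)$ be the vector of Lemma 4 for the first $t$ slots, and let $z$ be the number of idle slots up to time $2T$. By (4), every $\Delta(t)$ is nonnegative, and the terms with $t>2T$ give
$$\gamma\ge cz/T.\tag{9}$$
We may thus assume $z\le T/10$.

List in order the $P\ge0.9T$ productive slots in $(T,2T]$. They form $k\le1+z/D$ maximal blocks of constant mode. For each mode $j$, delete its blocks from the list and call the remaining consecutive parts *stretches*. Over all $j$ there are at most $k+M$ stretches, with total length $(M-1)P$.

Along a stretch for mode $j$, the value $e_j(t)$ falls by $1/M$ at each step. A stretch of length $\ell$ therefore contributes at least $(\ell^2-1)/(4M)$ to $\sum_t|e_j(t)|$. Also,
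$$k+M\le(M+2)T/10\le(M-1)P/2 .$$
The Cauchy–Schwarz inequality now gives
$$\sum_{t=T+1}^{2T}|e(t)|_1\ge\frac1{4M}\left[\frac{(M-1)^2P^2}{k+M}-(k+M)\right]\ge\frac{cMT^2}{k+M}.$$
Using $|e|_2\ge|e|_1/\sqrt M$, (4) and Jensen's inequality, we obtain
$$\gamma\ge c\Big(\frac{\sqrt M}{k+M}\Big)^\alpha .$$

If $k\le M$, then $\gamma\ge cM^{-\alpha/2}$. If $k>M$, then $z\ge kD/2$, and (9) gives
$$\gamma\ge c\max\{k\theta,(\sqrt M/k)^\alpha\}\ge c(\sqrt M\theta)^{\alpha/(\alpha+1)}.$$
Now apply (5). ∎

**Remark 2.** The upper bounds use only (1), and not the monotonicity or the range of the utilities. With $\alpha=1$ and $\lambda=0$, the construction works for any target $x$ in the rate region of any strongly connected set of configurations. By (8), its first $t$ slots then have deviation $O(\sqrt t)$.

## V. Fixed Network: Strongly concave utilities

We now fix the network and the utilities. Constants in this section may depend on both. Assume that each $U_i\in\mathcal U_2$ is twice continuously differentiable, with $U_i''<0$ on $[0,1]$. The maximizer $x$ is then unique. With $\lambda_i=U_i'(x_i)$, we have
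$$\Phi^*-\Phi(y)\ge-\langle\lambda,y-x\rangle+c\|y-x\|^2.\tag{10}$$

Call a simple cycle $\Gamma$ *tight* if $\langle\lambda,d(\Gamma)\rangle=0$. Call a configuration tight if it lies on a tight simple cycle. The graph of tight configurations is a union of cycles, so each of its connected components is strongly connected. Let $\mathcal R_1,\dots,\mathcal R_q$ be the rate regions of these components.

**Lemma 5.**

1. Every cycle $w$ of tight configurations has $\langle\lambda,d(w)\rangle=0$.
2. There is $\kappa>0$ such that every walk $w$ with $z$ non-tight slots has $-\langle\lambda,d(w)\rangle\ge\kappa z-C$. For a cycle, the term $C$ can be dropped.
3. Let $\rho=\min_j\operatorname{dist}(x,\mathcal R_j)$. Every walk $w$ of $\ell$ tight configurations has $\|d(w)\|\ge\rho\ell-C$.

*Proof:* See Appendix E. ∎

**Theorem 3.** Under Assumption 1 and the above conditions on the utilities, exactly one of the following holds.

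1. The optimum $x$ lies in some $\mathcal R_j$. Then $G(K)=O(K^{-2})$, and some schedule has $\Delta(t)\le C/t$.
2. The optimum $x$ lies in no $\mathcal R_j$. Then $G(K)=\Theta(K^{-1})$. Some schedule has $\Delta(t)\le Ct^{-2/3}$, and for all large $T$ every schedule has
$$\frac1{2T}\sum_{t=T+1}^{3T}\Delta(t)\ge cT^{-2/3}.$$

*Proof: Case 1.* Apply Lemma 2(2) inside the component, with $H=\lfloor K/2\rfloor$, and join the runs by paths inside the component. For large $K$ this gives a cycle with length in $[K/4,K]$ and deviation $O(1)$. The linear term in (3) vanishes by Lemma 5(1), so the loss is $O(K^{-2})$.

For the schedule, move to the component and use Remark 2 there. The deviation is $O(\sqrt t)$. Any walk in the component can be closed inside it in fewer than $|\mathcal S|$ slots, so $\langle\lambda,d\rangle=O(1)$ by Lemma 5(1). Now (3) gives $\Delta(t)\le C/t$.

*Case 2.* The upper bounds are Theorems 1 and 2 with $\alpha=2$. For the lower bounds, note that $\rho>0$.

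Let a $K$-orbit have mean $y$. Both terms in (10) are nonnegative, so we may assume $\|y-x\|\le\rho/2$. Each user's rate has period at most $K$. Hence any $\ell$ consecutive slots have $\|d\|\le\ell\rho/2+K$. By Lemma 5(3), they include a non-tight slot whenever $\ell>2(K+C)/\rho$. So a fraction at least $c/K$ of the slots is non-tight. Lemma 5(2), applied to a full period, and (10) give a loss of at least $c/K$.

Now take any schedule. Let $d_t$ be the deviation of its first $t$ slots, and let $z$ count the non-tight slots up to time $2T$. By (10) and Lemma 5(2),
$$\frac1{2T}\sum_{t=T+1}^{3T}\Delta(t)\ge\frac{cz}T+\frac c{T^3}\sum_{t=T+1}^{2T}\|d_t\|^2-\frac CT.\tag{11}$$
If $z\ge T^{1/3}$, we are done.

Otherwise the tight slots in $(T,2T]$ form at most $z+1$ intervals, with total length at least $T-z$. In an interval of length $\ell$, pair each of the first $\lfloor\ell/2\rfloor$ slots with the slot $\lfloor\ell/2\rfloor$ later. Lemma 5(3) and the triangle inequality show that the interval contributes at least $\rho\ell^2/4-C\ell$ to $\sum_t\|d_t\|$. Thus, for large $T$,
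$$\sum_{t=T+1}^{2T}\|d_t\|\ge\frac{\rho(T-z)^2}{4(z+1)}-CT\ge cT^{5/3}.$$
By Cauchy–Schwarz, the middle term in (11) is at least $cT^{-2/3}$. ∎

**Remark 3.** A network with one state is always in Case 1, and two states suffice for Case 2. Take the network of Section III-B with $N=M=2$ and $D=1$. Its productive rates are $(\frac58,\frac38)$ and $(\frac38,\frac58)$. Give both users the utility $\log(\delta+r)$ of [1], shifted and scaled into $\mathcal U_2$. Then $x=(\frac12,\frac12)$, and the only tight configurations are the two productive loops, which lie at different states.

## VI. Unknown State: Completely uncoupled users

The schedule of Theorem 2 was built from full knowledge of the network. We now show that, for concave utilities, the users can acquire enough of this knowledge at a cost of lower order.

Each user observes only its own associations and its own exact rates. It knows its index, its utility, the exponent $\alpha$, the sets $\mathcal A_1,\dots,\mathcal A_N$ and a bound $n\ge|\mathcal S|$. All users start in the same slot. They do not know $f$, $g$, $D$, the state or the other utilities. This is more prior information than the algorithm of [1] uses, and we place no limit on memory or computation.

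### A. User Association Algorithm

**Lemma 6.** Under Assumptions 1 and 2, there are deterministic completely uncoupled protocols for the following tasks. Their lengths depend only on $n$ and $\mathcal A$.

1. *Broadcast:* From any state, a designated user delivers one bit to all users without error.
2. *Identification:* The users agree on a model $(\hat{\mathcal S},\hat g)$ with at most $n$ states and diameter at most $D$, and on its current state. Each user $i$ obtains a function $\hat f_i$ such that the model reproduces the true rates under every future sequence of associations. All users can keep track of the model's state through later broadcasts.

*Proof:* See Appendix F. ∎

The model has the same rate region as the true network, since it has the same possible limit points of $\bar r(t)$.

We also use the following consequence of the ellipsoid method [14, Theorem 4.3.13]. A concave Lipschitz function on a Euclidean space of fixed dimension can be maximized over a simplex, to within $2^{-j}$, by a deterministic procedure that requests $\mathrm{poly}(j)$ function values, each to $\mathrm{poly}(j)$ bits.

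We apply this to $\Phi$ as a function of the weights of the simple cycles, extending each $U_i$ linearly beyond $[0,1]$. All users run the same procedure and answer each request by broadcasting their own terms of $\Phi$. Ties are always broken by a rule fixed in advance.

**Algorithm 1: Identify, then splice**

Run the identification protocol. Then, for epochs $j=1,2,\dots$:

1. Each user broadcasts $\hat f_i$, rounded to within $2^{-j}$. Call the result the *rounded network*.
2. The users find a point $x^\circ$ that maximizes $\Phi$ over the rate region of the rounded network to within $2^{-j}$.
3. If $\alpha>1$, each user broadcasts a number $\lambda_i^\circ\in[0,1]$ within $2^{-j}$ of $U_i'(x_i^\circ)$. If $\alpha=1$, set $\lambda^\circ=0$.
4. Each user computes the schedule of Theorem 2(1) for the rounded network, its current state and the utilities
$$\tilde U_i(r)=\tfrac14\big[\lambda^\circ_i(r-x^\circ_i)-|r-x^\circ_i|^\alpha\big].$$
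It plays its own component of this schedule for $2^j$ slots.

The functions $\tilde U_i$ satisfy (1), so Step 4 is justified by Remark 2.

### B. Optimality Results

**Theorem 4.** Suppose Assumptions 1 and 2 hold, the utilities in $\mathcal U_\alpha$ are concave, and the users have the information listed above. Then Algorithm 1 satisfies
$$\Delta(t)\le C\,V(D/t)+\frac{B(\log t)^{B}}{t}\qquad(t\ge3),$$
where $C$ is absolute and $B$ depends only on $n$ and $\mathcal A$.

*Proof:* Consider epoch $j$, and let $\tilde\Phi(y)=N^{-1}\sum_i\tilde U_i(y_i)$. Steps 1 and 2 give $\Phi(x^\circ)\ge\Phi^*-2\cdot2^{-j}$. By (1) and Step 3,
$$\Phi(y)\ge\Phi(x^\circ)+4\tilde\Phi(y)-2^{-j}\qquad(y\in[0,1]^N).$$
The maximum of $\tilde\Phi$ over the rounded rate region is at least $\tilde\Phi(x^\circ)=0$. True and rounded rates differ by at most $2^{-j}$. By Theorem 2(1), the first $u$ slots of Step 4 therefore have true loss at most $CV(D/u)+4\cdot2^{-j}$.

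At most $1+\log_2t$ epochs begin by time $t$. Let $u_j\le\min\{2^j,t\}$ be the number of slots of Step 4 played in epoch $j$ by then. All remaining slots belong to identification or broadcasts, and their number is polynomial in $\log t$. Since $\Phi$ is concave and every loss is at most 1,
$$t\Delta(t)\le C\sum_{j:\,u_j>0}u_jV(D/u_j)+B(\log t)^B.$$
By (7), $u_jV(D/u_j)\le(u_j/t)^{1/3}\,tV(D/t)$. The sum of the factors $(u_j/t)^{1/3}$ is bounded by an absolute constant. ∎

The second term is $o(V(D/t))$. By Theorem 2(2), the guarantee is therefore asymptotically optimal in the worst case, up to an absolute factor. The constant $B$ can be very large, so this is a statement about long horizons.

## VII. Conclusion

For deterministic irreducible networks, we found the worst-case order of the window required by the algorithm of [1], and the worst-case order at which any algorithm can converge. Both are governed by the diameter of the state graph and the number of users. For strongly concave utilities, a fixed network is slow exactly when its optimum requires time sharing between different components of tight configurations. We have not treated random state transitions. It also remains open whether users without indices, or without a bound on the number of states, can attain the same convergence rate.

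## VIII. Appendix

### A. Proof of Lemma 1

By (2), every cycle has $\langle\lambda,d\rangle\le0$. Since $x$ is a mixture of the means of the $\Gamma_j$ with positive weights, each $\Gamma_j$ has $\langle\lambda,d(\Gamma_j)\rangle=0$.

Let $w$ be a run, and let $w'$ complete it to a whole number of turns. The walk $w'$ can be closed in at most $D$ slots, so $\langle\lambda,d(w')\rangle\le D$. Hence $\langle\lambda,d(w)\rangle\ge-D$.

The walk in the lemma therefore has $-\langle\lambda,d\rangle\le2kD$ and $\|d\|\le E+kD$. If $kD\le t$, apply (3) and the inequality $(a+b)^\alpha\le2a^\alpha+2b^\alpha$. If $kD>t$, the bound is trivial. ∎

### B. Proof of Lemma 2

*Part 1.* Choose $\Gamma_j$ with probability $p_j$, and choose a uniform starting point on it. The resulting run of length $L$ has expected deviation zero. So, for any current total $v$, some run $w$ of length $L$ has $\langle v,d(w)\rangle\le0$. It satisfies $\|v+d(w)\|^2\le\|v\|^2+L^2$. After $k\le m$ such choices the total has norm at most $L\sqrt k$. An incomplete run adds at most $L$.

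*Part 2.* Alon's theorem [11] states the following. Given $m$ continuous probability measures on an interval and an integer $Q\ge1$, one can make at most $(Q-1)m$ cuts and divide the pieces into $Q$ families, so that each family has mass $1/Q$ in every measure.

Let $Q=(N+1)(|\mathcal S|+1)$. Choose integers $n_j\ge0$ with $\sum_jn_j=QH$ and $|n_j-p_jQH|\le1$. Write a run of length $n_j$ on each $\Gamma_j$, one after another, along the interval $[0,QH]$, with one unit of length per slot. In each run, the rounding of $p_jQH$ contributes at most 1 to the total deviation, and the incomplete turn contributes at most $|\mathcal S|$. So the total deviation has norm at most $Q$.

Apply Alon's theorem to the $N+1$ measures with densities proportional to $1,1+f_1,\dots,1+f_N$. Each family has length $H$ and integrated deviation of norm at most 1. Cut also at the at most $N$ junctions between runs. There are now at most $Q(N+1)$ pieces, so some family has at most $N+1$ pieces.

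In each piece of this family, keep only the slots that it contains entirely. This removes a total length of at most $2(N+1)\le3N$. What remains is at most $N+1$ runs, whose total deviation $\sigma$ has $\|\sigma\|\le3N+1\le4N$.

Subdivide these into $k\le2N+1\le3N$ runs of length at most $\ell=\lceil H/N\rceil$, with deviations $v_1,\dots,v_k$. The vectors $v_i-\sigma/k$ sum to zero. We can therefore order them so that each has nonpositive inner product with the sum of its predecessors. Every partial sum then has squared norm at most
$$\sum_i\|v_i-\sigma/k\|^2\le\sum_i\|v_i\|^2\le3N\ell^2.$$
In this order, every prefix has $\|d\|\le\ell\sqrt{3N}+\|\sigma\|+\ell\le5H/\sqrt N+4N$. ∎

### C. Proof of Lemma 3

If $M=2$, take every $h_i=(1,-1)$. Otherwise $N'\ge64M$, and we draw the $h_i$ independently and uniformly.

For a unit vector $e$, we have $\mathbb E(h\cdot e)^2=1$ and $\mathbb E(h\cdot e)^4\le3$. Hölder's inequality gives $\mathbb E|h\cdot e|\ge1/\sqrt3$. With independent uniform signs $\varepsilon_i$, the symmetrization and contraction inequalities [15, Ch. 11] give
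$$\mathbb E\sup_{|e|_2=1}\Big[\mathbb E|h\cdot e|-\frac1{N'}\sum_i|h_i\cdot e|\Big]\le2\,\mathbb E\Big|\frac1{N'}\sum_i\varepsilon_ih_i\Big|_2\le2\sqrt{M/N'}\le\frac14 .$$
Since $1/\sqrt3-1/4>1/4$, some choice of the $h_i$ works. ∎

### D. Proof of Lemma 4

*Part 1.* An orbit with no idle slot repeats one productive loop. Otherwise, let slot $t$ be idle. User 1 has the same rate in slot $t+K_1$, so the two slots have the same configuration. The following states then agree. A state and the rate of user 1 together determine the configuration. By induction, the configurations have period $K_1\le K$.

*Part 2.* Let $y$ be the mean rate vector, and put $u_i=h_i\cdot e/(8t)$. Let $v$ be $1/t$ times the sum, over the idle slots, of $\frac12$ minus the idle rate. Then $v\ge3z/(8t)$, and
$$y_{2i-1}=\tfrac12+u_i-v,\qquad y_{2i}=\tfrac12-u_i-v.$$
An unpaired user has mean rate $\frac12-v$. By convexity, $|u_i-v|^\alpha+|u_i+v|^\alpha\ge2|u_i|^\alpha$. Using $N'/N\ge1/3$, Jensen's inequality and Lemma 3, we obtain
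$$U(\tfrac12)-\Phi(y)\ge\frac v2+\frac1{4N}\sum_i|u_i|^\alpha\ge\frac{3z}{16t}+\frac1{12}\Big(\frac{|e|_2}{32t}\Big)^\alpha .$$

It remains to check that $\Phi^*=U(\frac12)$. The users' rates average to at most $\frac12$ in every configuration, and $U$ is increasing and concave. So $\Phi^*\le U(\frac12)$. The uniform mixture of the productive loops gives every user the rate $\frac12$, so equality holds. ∎

### E. Proof of Lemma 5

*Part 1.* For each edge of $w$, take the rest of a tight simple cycle through it. This is a return path whose value of $\langle\lambda,d\rangle$ is opposite to that of the edge. In reverse order, the return paths form a closed walk of value $-\langle\lambda,d(w)\rangle$. By (2), this value and $\langle\lambda,d(w)\rangle$ are both nonpositive, so both vanish.

*Part 2.* Choose $\kappa>0$ such that every non-tight simple cycle has $-\langle\lambda,d\rangle\ge\kappa|\mathcal S|$. Decompose $w$ into simple cycles and a path of fewer than $|\mathcal S|$ slots. The path is empty if $w$ is a cycle. A simple cycle containing a non-tight configuration is non-tight and has at most $|\mathcal S|$ slots. Summing over the decomposition proves the claim.

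*Part 3.* The walk stays in one component. After removing fewer than $|\mathcal S|$ slots, it consists of simple cycles of that component. Their overall mean lies in some $\mathcal R_j$, and hence at distance at least $\rho$ from $x$. ∎

### F. Proof of Lemma 6

The *type* of a network consists of its state set, its transition map, its initial state and, for each user $i$, the partition of the configurations by the value of $f_i$. Up to renaming states, there are finitely many types with at most $n$ states.

The *pattern* on a word of association vectors records, for each user, which slots give equal rates. It is determined by the word and the type.

*Broadcast.* Fix $a^\circ\in\mathcal A$ and a word $b(1),\dots,b(\ell)$. In a *test*, each *alerted* user plays its component of this word, and every other user plays $a_i^\circ$. A user becomes alerted at the end of the test if $r_i(t)\ne r_i(t-n!)$ for some $t$ with $n+n!<t\le\ell$.

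If nobody is alerted, the state enters a cycle of length at most $n$ within $n$ slots, so nobody becomes alerted.

Suppose the alerted set $I$ is nonempty and proper, and draw the word uniformly at random. By Assumption 2, at each state the rate vector of the users outside $I$ is a nonconstant function of $b(t)$. Given the past, it differs from its value $n!$ slots earlier with probability at least $1/|\mathcal A|$. So the probability that no new user is alerted is at most $(1-1/|\mathcal A|)^{\ell-n-n!}$.

This event depends only on $I$ and on the type, with the state at the start of the test taken as initial state. For large $\ell$, a union bound gives one word that succeeds for all interdependent types and all $I$. Fix that word. The sender starts alerted exactly when its bit is 1. After $N-1$ tests, every user knows the bit.

*Identification.* Group the irreducible types with at most $n$ states by their pattern on a word $u$, starting from the empty word. Whenever some extension of $u$ separates two types in one group, replace $u$ by that extension. Each step refines the grouping, so the process stops. Types that agree on the final word agree on all its extensions. Extend $u$ further so that it visits every configuration of each of these types.

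The users play $u$ and broadcast their parts of the observed pattern. They choose as their model the first consistent type of least diameter. The true type is consistent, so this diameter is at most $D$. User $i$ defines $\hat f_i(s,a)$ as the rate it received in the first slot of $u$ in which the model was in configuration $(s,a)$.

Under any continuation, the model and the true network have the same pattern. Hence, whenever the model returns to $(s,a)$, user $i$ again receives $\hat f_i(s,a)$.

Finally, the associations during a broadcast are determined by the bit sent and by the pattern. Every user learns the bit, and the model predicts the pattern. Every user can therefore reconstruct those associations, including the ones used during identification, and update the model's state. ∎
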